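# ArcFact: Near-Minimax Factuality Guarantees for Language Models under Claim-Level Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal filters delete low-scoring claims from a language model's response so that a hallucination survives with probability at most $\alpha$. Under covariate shift, they reweight whole responses. We show that when the shift acts on individual claims, this can require a calibration set exponential in the response length, even with the true density ratio. We then determine what a calibration set is worth under such a shift, allowing every calibration response to come from a different point of the drift.

Let $\rho_i(c)$ be the factor by which claims of type $c$ are stated more often now than when response $i$ was recorded. For any fixed number of types, the minimax calibration gap is $n_{\rm eff}^{-1/2}$ up to logarithms. Here $\log n_{\rm eff}$ is the largest entropy of a weighting $\mu$, over the responses and one auxiliary index, such that $\sum_i\mu_i\rho_i(c)\le2$ for all $c$. This holds for every drift path, uniformly over response lengths. In particular, the rate $n^{-1/2}$ survives whenever each current rate is at most twice the harmonic mean of its past values. Calibration periods that are nearly useless separately can reach this rate together. The upper bound is attained by **ArcFact**, which gives complex weights to false claims.

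## 1 Introduction

Mohri & Hashimoto (2024) control hallucinations by splitting a response into claims and keeping those whose score clears a calibrated threshold. CoFact (Hu et al., 2026) extends this approach to an unlabeled, drifting stream. It estimates the density ratio of the tuple (prompt, response, claims) online, and assumes that this ratio is bounded and that the calibration set is i.i.d.

Two of CoFact's experiments point beyond these assumptions. The first moves the stream toward longer responses. If a model becomes more talkative, each claim contributes a factor to the density ratio, which becomes exponentially large. The second experiment calibrates on the first half of a drifting log, so the calibration set has itself drifted. Together they suggest a question:

> *If drift changes how often individual claims are stated, both during and after calibration, for which future distributions can the calibration set still locate the right threshold?*

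There are two obstacles. First, a long test response may resemble no calibration response. Second, the event that some retained claim is false does not add up over claims. One could bound its probability by the expected number of false claims, but this is arbitrarily loose when errors cluster.

ArcFact treats the probability of a fully factual response as the value of an analytic function at the center of a disc. Each calibration response supplies a bounded, unbiased estimate of this function on its own arc of the boundary. Averaging around the circle recovers the value at the center.

Our contributions are the following.

- **An effective sample size.** A convex program assigns a number $n_{\rm eff}$ to every drift path. ArcFact controls the hallucination rate with a gap of order $n_{\rm eff}^{-1/2}$. Its constants depend on neither the response length nor the number of claim types (Theorem 1).
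- **A matching lower bound.** For every drift path, no method improves on this by more than a polylogarithmic factor, for a fixed number of types (Theorem 2).
- **Gains from drift during calibration.** In one example, each of ten calibration periods permits only the rate $n^{-1/20}$, while their union gives $n^{-1/2}$ (Section 6).
- **Estimated rates.** The guarantee remains free of the length when the current rates are tracked from an unlabeled stream (Theorem 3).

## 2 Related Work

**Factuality and Distribution Shift** Cherian et al. (2024) give group-wise factuality guarantees. CoFact combines weighted conformal prediction (Tibshirani et al., 2019) with the online ratio estimator of Zhang et al. (2023), and Pournaderi (2026) sharpens training-conditional bounds under covariate shift. These analyses of shift depend on the likelihood ratio of a whole observation. Barber et al. (2023) pay for total variation distance instead, which approaches one for long responses in our setting. Liang et al. (2026) obtain minimax rates under drift when labels are revealed. Our estimated losses are not monotone in the threshold, a difficulty studied in general by Angelopoulos (2026). The stopping rule in Proposition 2 follows Bates et al. (2021).

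**Extrapolation from Thinned Data** The closest mathematical work concerns *lossy population recovery* (Dvir et al., 2012; Moitra & Saks, 2013). There, each bit of a random string is erased with one common probability $\epsilon$. Polyanskiy, Suresh & Wu (2017) show that the probability of the zero string has minimax squared error $n^{-\min\{1,(1-\epsilon)/\epsilon\}}$, up to logarithms; see also De et al. (2017). A similar transition at a factor of two occurs for unseen species (Good & Toulmin, 1956; Orlitsky et al., 2016; Polyanskiy & Wu, 2019; Eriksson, 2026).

For one claim type and stationary calibration data, our exponent is of this known kind, and we claim no novelty for it. We allow the rates to vary across both samples and coordinates. To our knowledge, the resulting entropy formula, the harmonic-mean condition and the gain from combining periods are new, also for population recovery.

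**Analytic Tools** Assigning different boundary arcs to different estimates is the device behind complex interpolation of families (Coifman et al., 1982). Damping an unobserved arc with an outer function goes back to Carleman. The perturbation in our lower bound adapts the complex-analytic construction of Polyanskiy, Suresh & Wu (2017).

## 3 Preliminaries

**Factuality Control** A response to a prompt $P$ is a finite list of claims, each true or false. A claim $C$ has a score $p(C,P)\in[K]=\{1,\dots,K\}$. Our bounds involve only $\log\log K$, so floating-point scores are covered. For $\tau\in[K+1]$, the filter $F_\tau$ keeps the claims with score at least $\tau$. Thus $F_1$ keeps everything and $F_{K+1}$ keeps nothing.

**Response-Level Reweighting** Given the density ratio $r$, weighted conformal prediction assigns a test response $Z$ the weight $r(Z)/(r(Z)+\sum_i r(Z_i))$. If this weight exceeds $\alpha$, the threshold is infinite and the output is empty.

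**Analytic Functions** Let $\sigma$ be the uniform probability measure on the unit circle. For an arc $I$ from angle $\phi_1$ to $\phi_2$, put
$$\zeta_I(z)=\int_I\frac{u+z}{u-z}\,\sigma(du),\qquad |z|<1.$$
This function is analytic, has nonnegative real part, and satisfies $\zeta_I(0)=\sigma(I)$. It extends continuously to the circle, except at the endpoints of $I$, with
$$\zeta_I(e^{\mathrm i\phi})=\mathbb 1[e^{\mathrm i\phi}\in I]+\frac{\mathrm i}{\pi}\log\left|\frac{\sin((\phi-\phi_1)/2)}{\sin((\phi-\phi_2)/2)}\right|.$$
The functions belonging to a partition of the circle sum to one. We also use the equivalence
$$|1-2/w|\le1\iff\operatorname{Re}w\ge1.\tag{1}$$

## 4 Methodology

### 4.1 Problem Setup

A *draft* is a prompt together with a finite list of labeled claims that the model might make. Each claim has an observable type in $[d]$. A *regime* is a vector $q\in(0,1]^d$. Under regime $q$, each type-$c$ claim of the draft is stated independently with probability $q(c)$. Unstated claims are not observed.

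**Assumption 1** (Claim-Level Drift). *All responses are independent. Calibration response $i\in[n]$ has draft law $\mathcal Q_i$ and regime $q_i$, and its stated claims are labeled. The test response has draft law $\mathcal Q$ and regime $q$. The draft laws differ only through the prompt: $d\mathcal Q/d\mathcal Q_i=s_i(P)\le B$.*

The length of a draft and the dependence among its claims and labels are unrestricted. If the prompt determines the list of candidate claims, the model is a covariate shift.

The assumption also holds by design in a random audit. Take the draft to be the actual response, set $q\equiv1$, and let $q_i(c)$ be the probability that annotator $i$ checks a type-$c$ claim.

We treat $q$, $q_i$ and $s_i$ as known, and turn to estimated regimes at the end of Section 5.

**Objective** Let $R(F)$ be the probability that a filter $F$ keeps a false claim of the test response. Write $\mathcal B_\tau$ for the false draft claims with score at least $\tau$, and $c_j$ for the type of claim $j$. Then
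$$R(\tau):=R(F_\tau)=1-\mathbb E_{\mathcal Q}\prod_{j\in\mathcal B_\tau}\bigl(1-q(c_j)\bigr),\tag{2}$$
which is nonincreasing in $\tau$. Define $\operatorname{gap}(F)$ as the infimum of those $\epsilon\ge0$ for which

1. $R(F)\le\alpha+\epsilon$, and
2. $F$ almost surely keeps every claim kept by $F_\tau$, whenever $R(\tau)<\alpha-\epsilon$.

If $R(1)\ge\alpha$ and the jumps of $R$ are at most $\iota$, then $|R(F)-\alpha|\le\operatorname{gap}(F)+\iota$. The gap therefore controls CoFact's two-sided error criterion as well as the claims retained.

### 4.2 Factuality Control with Stationary Calibration Data

In this subsection, all $q_i$ equal $q_1$ and $B=1$. Response-level reweighting already fails in this case.

**Proposition 1.** *Let the draft be a fixed list of $k$ claims of one type, and let $q,q_1\in(0,1)$. With the true density ratio, weighted conformal prediction returns a nonempty output with probability at most*
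$$n\sqrt{\frac{\alpha}{1-\alpha}}\,\exp\Bigl(-k\bigl(\sqrt q-\sqrt{q_1}\bigr)^2\Bigr).$$

When $q\le2q_1$ coordinatewise, the Good–Toulmin identity provides a remedy. Independently mark each false calibration claim with probability $q(c)/(2q_1(c))$. Call a response *odd at $\tau$* if it has an odd number of marked claims with score at least $\tau$.

**Proposition 2** (Parity Rule). *Suppose $q\le2q_1$ and $m=\lfloor\alpha(n+1)/2\rfloor\ge1$. Let $\hat\tau$ be the smallest threshold such that fewer than $m$ responses are odd at each $\tau\ge\hat\tau$. Then $\mathbb ER(\hat\tau)\le\alpha$.*

This rule needs calibration responses whose rates are at least half the current ones for all types at once. A drifting calibration set may contain no such response.

### 4.3 Factuality Control with Drifting Calibration Data

#### 4.3.1 The Effective Sample Size

Add an auxiliary index $0$ with $q_0\equiv1$, for which no response is observed. Put $\rho_i(c)=q(c)/q_i(c)$ for $0\le i\le n$, and define
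$$\boxed{\;n_{\rm eff}=\min_{\lambda\in[0,\infty)^d}\ \sum_{i=0}^n\exp\Bigl(\sum_{c=1}^d\lambda_c\bigl(2-\rho_i(c)\bigr)\Bigr).\;}\tag{3}$$
Fix a minimizer $\lambda$, and let $\mu_i>0$ be the $i$-th summand divided by $n_{\rm eff}$. Lemma 1 shows that $\mu$ maximizes the Shannon entropy among probability vectors satisfying
$$\sum_{i=0}^n\mu_i\rho_i(c)\le2\qquad\text{for all }c,\tag{4}$$
and that this entropy is $\log n_{\rm eff}$. Since $\rho_0\le1$, trying uniform weights gives
$$q(c)\le2\Bigl(\frac1n\sum_{i=1}^n\frac1{q_i(c)}\Bigr)^{-1}\text{ for all }c\quad\Longrightarrow\quad n_{\rm eff}=n+1.\tag{5}$$

#### 4.3.2 Complex Claim Weights

Partition the circle into arcs $I_0,\dots,I_n$ with $\sigma(I_i)=\mu_i$, and write $\zeta_i=\zeta_{I_i}$. Define
$$A_c(z)=\frac2{q(c)}+\sum_{i=0}^n\frac{\zeta_i(z)-\mu_i}{q_i(c)},\qquad O(z)=\exp\Bigl(\frac12\sum_{i=0}^n\bigl(\mu_i-\zeta_i(z)\bigr)\log\mu_i\Bigr).$$
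The function $A_c$ connects the past regimes, on the boundary, to the current regime, at the center. The function $O$ balances the errors from different arcs.

Let $\mathcal S_i(\tau)$ be the false claims stated in response $i$ with score at least $\tau$. The risk estimate is $\hat R(\tau)=1-\sum_{i=1}^nY_i(\tau)$, where
$$Y_i(\tau)=s_i(P_i)\operatorname{Re}\int_{I_i}O(z)\prod_{j\in\mathcal S_i(\tau)}\Bigl(1-\frac{2}{q_i(c_j)A_{c_j}(z)}\Bigr)\sigma(dz).\tag{6}$$
Computing it requires the convex program (3) and one-dimensional integrals of explicit functions.

#### 4.3.3 The Overall Procedure

For $\delta\in(0,1)$, set
$$b=\lceil\log_2(K+1)\rceil,\qquad\varepsilon=B\sqrt{\frac{1+2\log(2b/\delta)}{n_{\rm eff}}}.\tag{7}$$
ArcFact starts with $\mathrm{lo}=0$ and $\mathrm{hi}=K+1$. While $\mathrm{hi}-\mathrm{lo}>1$, it probes $\tau=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$:

1. If $\hat R(\tau)>\alpha-\varepsilon$, it sets $\mathrm{lo}=\tau$.
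2. If $\hat R(\tau)<\alpha-3\varepsilon$, it sets $\mathrm{hi}=\tau$.
3. Otherwise, it returns $\hat\tau=\tau$.

If the loop ends without a return, the output is $\hat\tau=\mathrm{hi}$.

## 5 Theoretical Guarantee

**Theorem 1** (Upper Bound). *Under Assumption 1, with probability at least $1-\delta$ over the calibration set,*
$$R(\hat\tau)\le\alpha\qquad\text{and}\qquad\operatorname{gap}(F_{\hat\tau})\le4B\sqrt{\frac{1+2\log(2b/\delta)}{n_{\rm eff}}}.$$

Running ArcFact at level $\alpha-\delta$ bounds the unconditional hallucination probability by $\alpha$. The next theorem shows that $n_{\rm eff}$ measures the difficulty of each individual drift path.

**Theorem 2** (Lower Bound). *Fix $\alpha\in(0,1)$ and any regimes $q_1,\dots,q_n,q$. There are two instances of Assumption 1, with $B=1$ and identical laws of unlabeled responses, with the following property. For every possibly randomized procedure that outputs a filter $\hat F$, on one of the two instances,*
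$$\operatorname{gap}(\hat F)\ge\frac{\min(\alpha,1-\alpha)\prod_cq(c)^2}{8\,\bigl(160(1+\log n_{\rm eff})\bigr)^{d/2}}\cdot\frac1{\sqrt{n_{\rm eff}}}$$
*with probability at least $1/3$.*

The filter $\hat F$ need not be a threshold rule. Additional unlabeled data cannot help, because they have the same law in both instances.

**Tracking the Current Regime** Now let $B=1$, and let test responses arrive under unknown, deterministic regimes $q_{n+1},\dots,q_{n+T}$. Suppose we know a number $\underline q>0$, a regime $\bar q$ and a budget $V\in(0,T]$ such that
$$\underline q\le q_{n+t}(c)\le\bar q(c),\qquad\sum_{t=2}^T\|q_{n+t}-q_{n+t-1}\|_\infty\le V.$$
Suppose we also know the mean number $\bar m_c>0$ of type-$c$ claims in a draft. Let $X_t(c)$ be the number stated in round $t$, divided by $\bar m_c$. Then $\mathbb EX_t=q_{n+t}$. Assume $\mathbb E\|X_t-q_{n+t}\|_2^2\le v^2$. This is a bound on relative fluctuations, so $v$ need not grow with the length.

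At round $t$, average the last $\min(w,t-1)$ vectors $X_s$, where $w=\lceil(T/V)^{2/3}\rceil$. Clip each coordinate to $[\underline q,\bar q(c)]$ and run ArcFact with the result as its target regime. At $t=1$, use $\bar q$.

**Theorem 3** (Online Guarantee). *Let $\bar\varepsilon$ be the value of (7) for the target $\bar q$. Let $\operatorname{gap}_t$ be the gap under the true regime of round $t$. Then*
$$\frac1T\sum_{t=1}^T\mathbb E\operatorname{gap}_t\le4\bar\varepsilon+\delta+\frac{2(1+v)}{\underline q}\Bigl((V/T)^{1/3}+T^{-1/2}\Bigr).$$

The last term is the usual cost of a moving average, and we do not claim that it is optimal. Its exponent $1/3$ is also the one derived in CoFact's Lemma 10, although that paper's Theorem 1 displays $2/3$. Our constants involve no response-level density ratio.

The past regimes may be estimated as well.

**Proposition 3.** *Run ArcFact with fixed estimates $\hat q_i\in[\underline q,1/2]^d$ in place of $q_1,\dots,q_n$, also in (3). Suppose $q\ge\underline q$, and let $\eta_i=\max_c|q_i(c)/\hat q_i(c)-1|$. If $\varepsilon$ is increased by at least*
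$$\frac{3\sqrt{2d}}{\underline q}\Bigl(\frac1{n_{\rm eff}}\sum_{i=1}^n\eta_i^2\Bigr)^{1/2},$$
*then $R(\hat\tau)\le\alpha$ and $\operatorname{gap}(F_{\hat\tau})\le4\varepsilon$ with probability at least $1-\delta$.*

All proofs are in Appendix A.

## 6 Examples

We report no experiments, and instead evaluate (3) on two families of drift paths. Throughout, $q\equiv1$.

**Rotating Topics** Divide the calibration set into $d$ equal periods. In period $e$, type $e$ has rate $1/L$, where $L>2$, and all other types have rate one.

A weighting that puts total mass $\gamma$ on the responses has entropy at most $\gamma\log n+\log2$. Spreading that mass evenly gives entropy at least $\gamma\log n$. Averaging (4) over types forces $\gamma\le d/(L-1)$, and the even weighting is feasible whenever this holds. Hence
$$n^\gamma\le n_{\rm eff}\le2n^\gamma,\qquad\gamma=\min\{1,d/(L-1)\}.$$
If all $n$ responses come from a single period, the constraint for its rare type gives $\gamma=1/(L-1)$.

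Table 1: Minimax gap, up to logarithmic factors, from Theorems 1 and 2.

| $d$ | $L$ | Any single period | All periods together |
|---|---|---|---|
| 2 | 3 | $n^{-1/4}$ | $n^{-1/2}$ |
| 10 | 11 | $n^{-1/20}$ | $n^{-1/2}$ |
| 2 | 11 | $n^{-1/20}$ | $n^{-1/10}$ |

Even an optimal stationary method applied to the best period is therefore polynomially worse than ArcFact. In the last row, the pooled calibration set states each type at more than half its current rate, yet the parametric rate is unattainable. The harmonic mean in (5) thus cannot be replaced by the arithmetic mean.

**Sinusoidal Drift** Take three types, $n\ge2$, and $\rho_i(c)=2+\cos(2\pi i/n-2\pi c/3)$. No regime occurs twice. Every response has a type with $\rho_i(c)\ge5/2$, so the parity rule can use none of them. Nevertheless each ratio averages to two, and (5) gives $n_{\rm eff}=n+1$.

## 7 Conclusion

Under claim-level drift, a calibration set can remain useful after its overlap with the test responses has become exponentially small. Its value is the maximum-entropy quantity $n_{\rm eff}$, up to logarithms, and complex claim weights extract that value. The formula also shows that the regime of each calibration response is worth recording, because different periods can compensate for one another.

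## References

- Angelopoulos (2026). Conformal risk control for non-monotonic losses. arXiv:2602.20151.
- Barber, Candès, Ramdas & Tibshirani (2023). Conformal prediction beyond exchangeability. *Ann. Statist.*
- Bates, Angelopoulos, Lei, Malik & Jordan (2021). Distribution-free, risk-controlling prediction sets. *JACM*.
- Cherian, Gibbs & Candès (2024). Large language model validity via enhanced conformal prediction methods. *NeurIPS*.
- Coifman, Cwikel, Rochberg, Sagher & Weiss (1982). A theory of complex interpolation for families of Banach spaces. *Adv. Math.*
- De, O'Donnell & Servedio (2017). Sharp bounds for population recovery. arXiv:1703.01474.
- Dvir, Rao, Wigderson & Yehudayoff (2012). Restriction access. *ITCS*.
- Eriksson (2026). The unseen species problem revisited. arXiv:2602.08769.
- Good & Toulmin (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*.
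- Hu, Zhang, Wang, Rutkowski & Tao (2026). CoFact: Conformal factuality guarantees for language models under covariate shift.
- Liang, Ren & Chen (2026). Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537.
- Mohri & Hashimoto (2024). Language models with conformal factuality guarantees. *ICML*.
- Moitra & Saks (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.
- Orlitsky, Suresh & Wu (2016). Optimal prediction of the number of unseen species. *PNAS*.
- Polyanskiy, Suresh & Wu (2017). Sample complexity of population recovery. arXiv:1702.05574.
- Polyanskiy & Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- Pournaderi (2026). Sharp training-conditional coverage for conformal prediction under covariate shift. arXiv:2609.33456.
- Tibshirani, Barber, Candès & Ramdas (2019). Conformal prediction under covariate shift. *NeurIPS*.
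- Zhang, Zhang, Zhao & Sugiyama (2023). Adapting to continuous covariate shift via online density ratio estimation. *NeurIPS*.

## A Theorem and Proof

### A.1 Useful Lemmas

**Lemma 1.** *The minimum in (3) is attained, and $\|\lambda\|_1\le\log n_{\rm eff}$. The vector $\mu$ satisfies (4). Its entropy $H(\mu)$ equals $\log n_{\rm eff}$ and is maximal subject to (4).*

*Proof.* Since $\rho_0\le1$, the summand with $i=0$ is at least $e^{\|\lambda\|_1}$. This gives existence and the norm bound.

The first-order conditions say that $\sum_i\mu_i(2-\rho_i(c))\ge0$, with equality when $\lambda_c>0$. This proves (4). Writing $h_i=\sum_c\lambda_c(2-\rho_i(c))$, it also gives $\sum_i\mu_ih_i=0$. As $\log\mu_i=h_i-\log n_{\rm eff}$, we obtain $H(\mu)=\log n_{\rm eff}$.

For any feasible $\mu'$, Gibbs' inequality gives
$$H(\mu')\le H(\mu')+\sum_i\mu_i'h_i\le\log\sum_ie^{h_i}=\log n_{\rm eff}.\qquad\square$$

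**Lemma 2.** *For each fixed $\tau$, $\mathbb E(\hat R(\tau)-R(\tau))^2\le B^2/n_{\rm eff}$. Moreover, with probability at least $1-\delta'$,*
$$|\hat R(\tau)-R(\tau)|\le B\sqrt{\bigl(1+2\log(2/\delta')\bigr)/n_{\rm eff}}.$$

*Proof.* Dividing (4) by $q(c)$ gives $2/q(c)\ge\sum_i\mu_i/q_i(c)$. Therefore
$$\operatorname{Re}A_c\ge\sum_{i=0}^n\frac{\operatorname{Re}\zeta_i}{q_i(c)}\ge1$$
in the disc, and $\operatorname{Re}A_c\ge1/q_i(c)$ on $I_i$. Also $A_c(0)=2/q(c)$. The function $O$ is bounded and $O(0)=1$. By Lemma 1,
$$|O|=e^{-H(\mu)/2}\mu_i^{-1/2}=(\mu_in_{\rm eff})^{-1/2}\quad\text{on }I_i.\tag{8}$$

**Boundedness.** By (1), every factor of the product in (6) has modulus at most one. Hence
$$|Y_i(\tau)|\le B\sqrt{\mu_i/n_{\rm eff}}.\tag{9}$$

**Bias.** For a given draft, define
$$G(z)=\prod_{j\in\mathcal B_\tau}\bigl(1-2/A_{c_j}(z)\bigr).$$
This function is analytic, and $|G|\le1$ by (1). By (2), $\mathbb E_{\mathcal Q}G(0)=1-R(\tau)$.

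In response $i$, draft claim $j$ is stated with probability $q_i(c_j)$. Its expected contribution to the product in (6) is thus
$$1-q_i(c_j)+q_i(c_j)\Bigl(1-\frac2{q_i(c_j)A_{c_j}}\Bigr)=1-\frac2{A_{c_j}}.$$
These contributions are independent given the draft, and $s_i$ changes the draft law to $\mathcal Q$. So
$$\mathbb EY_i(\tau)=\mathbb E_{\mathcal Q}\operatorname{Re}\int_{I_i}OG\,d\sigma.$$

The function $OG$ is bounded, analytic, and continuous up to the circle except at finitely many points. The mean value property and dominated convergence give $G(0)=\sum_{i=0}^n\int_{I_i}OG\,d\sigma$. Only $I_0$ is missing from the estimator, so by (8),
$$|\mathbb E\hat R(\tau)-R(\tau)|\le\int_{I_0}|O|\,d\sigma=\sqrt{\mu_0/n_{\rm eff}}.$$

**Concentration.** The $Y_i(\tau)$ are independent. By (9), their sum has variance at most $B^2(1-\mu_0)/n_{\rm eff}$. Since $B\ge1$, the mean-square bound follows. By Hoeffding's inequality, with probability at least $1-\delta'$, the error is at most
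$$\frac B{\sqrt{n_{\rm eff}}}\Bigl(\sqrt{\mu_0}+\sqrt{2(1-\mu_0)\log(2/\delta')}\Bigr).$$
Cauchy–Schwarz completes the proof. $\square$

**Lemma 3.** *Let $x_j,y_j$ be finitely many complex numbers of modulus at most one, with $|x_j-y_j|\le\eta(1-|x_j|)$. Then $|\prod_jx_j-\prod_jy_j|\le\eta$.*

*Proof.* Replacing one factor at a time bounds the difference by
$$\sum_j|x_j-y_j|\prod_{l<j}|x_l|\le\eta\Bigl(1-\prod_j|x_j|\Bigr).\qquad\square$$

For a summable sequence $f$ on $\{0,1,\dots\}$ and $\theta\in(0,1]$, define its *thinning* by
$$f_\theta(N)=\sum_{m\ge N}f(m)\binom mN\theta^N(1-\theta)^{m-N}.$$

**Lemma 4.** *For scalars $\lambda\ge0$ and $q\in(0,1]$, there are a probability sequence $\nu$ and a real sequence $\Delta$ such that*
$$\sum_m\Delta(m)=0,\qquad\|\Delta\|_1^2\le160(1+\lambda),\qquad\sum_m\Delta(m)(1-q)^m=q^2e^{-\lambda(2-q)/2},$$
*and, for every $\theta\in(0,1]$,*
$$\sum_N\frac{\Delta_\theta(N)^2}{\nu_\theta(N)}\le160(1+\lambda)\,e^{-\lambda(q/\theta-q)}.\tag{10}$$

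*Proof.* Put $\Lambda=1+\lambda$ and $\nu(m)=\Lambda/((\Lambda+m)(\Lambda+m+1))$. This sequence sums to one, and the formula is convex for real $m\ge0$.

For fixed $N$, the weights $\binom mN\theta^{N+1}(1-\theta)^{m-N}$ form a negative binomial distribution on $m\ge N$, with mean $(N+1)/\theta-1$. Jensen's inequality gives
$$\nu_\theta(N)\ge\frac1\theta\cdot\frac{\Lambda}{(\Lambda+(N+1)/\theta)^2}\ge\frac{\theta\Lambda}{(2\Lambda+N)^2}.\tag{11}$$

Let $\Delta$ be the sequence of Taylor coefficients of
$$g(y)=(1-y)^2\exp\Bigl(\frac{\lambda q}2-\frac{\lambda q}{1-y}\Bigr).$$
Let $t_N$ be the Taylor coefficients of
$$g_\theta(x):=g(1-\theta+\theta x)=\theta^2(1-x)^2\exp\Bigl(\frac{\lambda q}2-\frac{\lambda q}{\theta(1-x)}\Bigr).$$
In the unit disc, $\operatorname{Re}\frac1{1-x}>\frac12$. With $E=e^{-\lambda(q/\theta-q)/2}$, it follows that
$$|g_\theta|\le4\theta^2E,\qquad|g_\theta'|\le(4\theta^2+\theta\lambda q)E\le4\theta\Lambda E.$$
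Parseval's identity and (11) now yield
$$\sum_N\frac{t_N^2}{\nu_\theta(N)}\le\frac1{\theta\Lambda}\sum_N(8\Lambda^2+2N^2)\,t_N^2\le\frac{128\theta^4\Lambda^2+32\theta^2\Lambda^2}{\theta\Lambda}E^2\le160\Lambda E^2.$$

At $\theta=1$, Cauchy–Schwarz gives $\|\Delta\|_1^2\le160\Lambda$. So $\Delta$ is summable, and its thinning has generating function $g_\theta$. Thus $t_N=\Delta_\theta(N)$, which proves (10). The two remaining identities are the values $g(1^-)=0$ and $g(1-q)$. $\square$

### A.2 Proof of Theorem 1

Consider a reference binary search that sets $\mathrm{lo}=\tau$ if $R(\tau)>\alpha-2\varepsilon$ and sets $\mathrm{hi}=\tau$ otherwise. It probes a deterministic set of at most $b$ thresholds. By Lemma 2 with $\delta'=\delta/b$, with probability at least $1-\delta$ we have $|\hat R-R|\le\varepsilon$ at all of them. On this event, induction shows that ArcFact follows the reference search until it returns.

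If it returns early, then $\alpha-4\varepsilon\le R(\hat\tau)\le\alpha$. If it finishes the loop, then either $\hat\tau=K+1$ or $R(\hat\tau)\le\alpha-2\varepsilon$, and every smaller threshold has risk above $\alpha-2\varepsilon$.

In both cases $R(\hat\tau)\le\alpha$. By monotonicity of $R$, every $\tau$ with $R(\tau)<\alpha-4\varepsilon$ satisfies $\tau\ge\hat\tau$. Hence the gap is at most $4\varepsilon$. $\square$

### A.3 Proof of Theorem 2

Let $\lambda$ minimize (3). Apply Lemma 4 to each pair $(\lambda_c,q(c))$. Let $\boldsymbol\nu$ and $\boldsymbol\Delta$ be the products of the resulting sequences, indexed by $m\in\{0,1,\dots\}^d$. Set
$$\beta=\frac{\min(\alpha,1-\alpha)}4,\qquad\Pi=\prod_c160(1+\lambda_c),$$
$$S=\sum_{i=0}^ne^{-\sum_c\lambda_c(\rho_i(c)-q(c))},\qquad a=\frac{\beta}{2\sqrt{\Pi S}}.$$
The term $i=0$ shows that $S\ge1$, so $a\|\boldsymbol\Delta\|_1\le\beta$. Also $S=n_{\rm eff}\,e^{-\sum_c\lambda_c(2-q(c))}$.

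**Two laws for the numbers of false claims.** A draft with $m_c$ false claims of each type $c$ has unfiltered risk $1-\prod_c(1-q(c))^{m_c}$. The measure $\beta\boldsymbol\nu+a|\boldsymbol\Delta|$ has mass at most $2\beta$, where $2\beta<\alpha<1-2\beta$. We can therefore complete it to a probability measure $M$ with unfiltered risk exactly $\alpha$, by dividing the remaining mass between $m=0$ and one sufficiently large $m$.

Then $M_\pm=M\mp a\boldsymbol\Delta$ are probability measures. By Lemma 4, their unfiltered risks are $\alpha\pm\Gamma$, where
$$\Gamma=a\prod_cq(c)^2e^{-\lambda_c(2-q(c))/2}=\frac{\beta\prod_cq(c)^2}{2\sqrt{\Pi\,n_{\rm eff}}}.$$
By Lemma 1, $\Pi\le(160(1+\log n_{\rm eff}))^d$. So $\Gamma$ is at least the bound in the theorem.

**The observed counts are close in law.** Let $M^{(i)}$ and $M_\pm^{(i)}$ be the laws obtained by thinning each coordinate $c$ at rate $q_i(c)$. Since $M\ge\beta\boldsymbol\nu$, applying (10) in each coordinate gives
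$$\sum_{i=1}^n\chi^2\bigl(M_\pm^{(i)}\,\|\,M^{(i)}\bigr)\le\frac{a^2\Pi S}{\beta}=\frac\beta4\le\frac1{32}.$$
Kullback–Leibler divergence is at most $\chi^2$ and adds over independent samples. By Pinsker's inequality, each of $\bigotimes_iM_\pm^{(i)}$ is within total variation $1/8$ of $\bigotimes_iM^{(i)}$. They are thus within $1/4$ of each other.

**The instances.** Use one prompt and a fixed list of $k$ claims of each type, all with score $1$. Draw $m$ from $M_\pm$. For each $c$, make a uniformly random set of $\min(m_c,k)$ type-$c$ claims false. The law of an unlabeled response does not depend on the sign.

In a calibration response, let $N_c$ and $N_c'$ count the stated false and true claims of type $c$. By symmetry, the law of the labeled response given these counts does not depend on the sign. Given $m$ with all $m_c\le k$, the counts are independent, and
$$N_c\sim\operatorname{Bin}(m_c,q_i(c)),\qquad N_c'\sim\operatorname{Bin}(k-m_c,q_i(c)).$$
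If $q_i(c)=1$, then $N_c'=k-N_c$. Otherwise, for fixed $m$, the total variation distance between the law of $N_c'$ and $\operatorname{Bin}(k,q_i(c))$ tends to zero as $k\to\infty$.

By dominated convergence over $m$, calibration response $i$ can be simulated from a draw of $M^{(i)}_\pm$, without knowing the sign, with error tending to zero. For large $k$, the two calibration sets are therefore within total variation $1/3$.

**Conclusion.** Let $\mathcal E$ be the event that the returned filter keeps the entire test response almost surely. This is the same event in both instances.

Under $M_+$, the event $\mathcal E$ gives risk $\alpha+\Gamma$, so the gap is at least $\Gamma$. Under $M_-$, we have $R(1)=\alpha-\Gamma$, so the gap is at least $\Gamma$ outside $\mathcal E$. Finally, $\mathbb P_+(\mathcal E)+\mathbb P_-(\mathcal E^c)\ge2/3$, so one of these probabilities is at least $1/3$. $\square$

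### A.4 Proof of Theorem 3

Let $\hat q$ be the estimate at round $t$, and put $\eta=\|\hat q-q_{n+t}\|_\infty/\underline q$. Apply Lemma 3 in (2) with $x_j=1-q_{n+t}(c_j)$ and $y_j=1-\hat q(c_j)$. It shows that the two regimes have risks within $\eta$ of each other at every threshold.

Since $\hat q\le\bar q$, every weighting feasible in (4) for $\bar q$ is feasible for $\hat q$. By Lemma 1, the radius used at round $t$ is at most $\bar\varepsilon$. The estimate $\hat q$ is independent of the calibration set, so Theorem 1 applies conditionally on it. As the gap never exceeds one,
$$\mathbb E\operatorname{gap}_t\le4\bar\varepsilon+\delta+\mathbb E\eta.$$

Clipping does not increase the estimation error. For $t\ge2$, the moving average has expected noise at most $v/\sqrt{\min(w,t-1)}$. Its bias is at most the sum of the last $w$ increments of the path, and each increment is counted in at most $w$ rounds. Bounding the first round by one, the time average of $\mathbb E\|\hat q-q_{n+t}\|_\infty$ is at most
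$$\frac1T+\frac v{\sqrt w}+\frac{2v}{\sqrt T}+\frac{wV}T\le2(1+v)\bigl((V/T)^{1/3}+T^{-1/2}\bigr).\qquad\square$$

### A.5 Proofs of the Propositions

*Proof of Proposition 1.* A nonempty output requires $r(Z)\le\frac\alpha{1-\alpha}\sum_ir(Z_i)$, and hence
$$1\le\sqrt{\frac\alpha{1-\alpha}}\sum_i\sqrt{r(Z_i)/r(Z)}.$$
Both $\mathbb E\,r(Z_i)^{1/2}$ and $\mathbb E\,r(Z)^{-1/2}$ equal $h^k$, where
$$h=\sqrt{qq_1}+\sqrt{(1-q)(1-q_1)}\le1-\tfrac12(\sqrt q-\sqrt{q_1})^2.$$
Independence and Markov's inequality give the result. $\square$

*Proof of Proposition 2.* A false draft claim of type $c$ is stated and marked with probability $q(c)/2$. If $N$ is the marked count at $\tau$, then $\mathbb E(-1)^N=1-R(\tau)$ by (2). The number of odd responses at $\tau$ is thus $\operatorname{Bin}(n,R(\tau)/2)$.

Fix $x\ge0$, and let $\tau_x$ be the largest threshold with risk above $x$. If there is none, $R(\hat\tau)>x$ is impossible. Otherwise, $R(\hat\tau)>x$ implies that fewer than $m$ responses are odd at $\tau_x$. Therefore
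$$\mathbb ER(\hat\tau)\le\int_0^2\mathbb P\bigl(\operatorname{Bin}(n,x/2)<m\bigr)\,dx=\frac{2m}{n+1}\le\alpha.\qquad\square$$

*Proof of Proposition 3.* In Lemma 2, only the computation of $\mathbb EY_i$ changes. On $I_i$ with $i\ge1$, the expected factor $x_j=1-2/A_{c_j}$ is replaced by
$$y_j=1-\frac{2q_i(c_j)}{\hat q_i(c_j)A_{c_j}}.$$
We have $|y_j|\le1$, since $y_j$ is an average of numbers of modulus at most one. Because $\operatorname{Re}A_c\ge1/\hat q_i(c)\ge2$ on $I_i$,
$$1-|x_j|\ge\frac{1-|x_j|^2}2=\frac{2(\operatorname{Re}A_{c_j}-1)}{|A_{c_j}|^2}\ge\frac2{|A_{c_j}|^2}.$$
Also $|x_j-y_j|\le2\eta_i/|A_{c_j}|$. Lemma 3 bounds the change in the product by $\eta_i\max_c|A_c|$. By (8) and Cauchy–Schwarz, the additional bias is at most
$$\Bigl(\frac1{n_{\rm eff}}\sum_{i=1}^n\eta_i^2\Bigr)^{1/2}\Bigl(\sum_c\int|A_c|^2\,d\sigma\Bigr)^{1/2}.$$
The function $A_c$ lies in the Hardy space $H^2$ and is real at zero, so $\int|A_c|^2\,d\sigma\le2\int(\operatorname{Re}A_c)^2\,d\sigma$. Since $1\le\operatorname{Re}A_c\le3/\underline q$, the second factor is at most $3\sqrt{2d}/\underline q$. The proof of Theorem 1 now applies with the enlarged $\varepsilon$. $\square$

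## B Limitations and Future Work

Assumption 1 requires that claims be selected independently given the draft. It also requires that a claim's score and truth not depend on which other claims are stated. These conditions are exact for a random audit, but they idealize a change in verbosity, and we have not tested them on real logs.

When $n_{\rm eff}\ll n$, Proposition 3 needs accurate estimates of the past regimes. We do not know whether this sensitivity is necessary.

The lower bound uses long drafts and loses a factor of order $(\log n_{\rm eff})^{d/2}$. Sharp rates for bounded lengths, or for a number of types that grows with $n$, remain open.
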